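# Pattern recognition via graded random projections: weak universal consistency of $k$–NN in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$–nearest neighbor rule is not universally consistent in infinite dimensional Hilbert space, and in high dimension a small cluster of false observations can collect almost all of its votes. We show that one random linear map repairs both defects. The data are projected on independent Gaussian directions, the projections are multiplied by independent, rapidly decreasing random weights, and the ordinary Euclidean $k$–NN rule is applied. The law of the weights is universal, but is obtained non-constructively. The rule is weakly universally consistent in every separable Banach space whenever $k\to\infty$ and $k/n\to0$, the error being averaged over the sample and the map. In infinite dimension no fixed injective bounded linear map has this property. If an adversary who does not see the map relabels or adds $\varepsilon n$ observations, the limiting excess error is $O(\varepsilon^{c})$, with constants free of the dimension. Both results follow from a dimension-free form of Stone's lemma.

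*Key words and phrases:* Functional data; Hubs; $k$–NN rules; Random projections; Robustness; Universal consistency.

## 1 Introduction

A classification rule predicts the label of a new observation from a labeled training sample. The $k$–nearest neighbor ($k$–NN) rule lets the $k$ closest observations vote. Stone (1977) proved that it is universally consistent in $\mathbb R^p$. His proof rests on a geometric lemma: an observation can be a neighbor of at most $k\gamma_p$ others.

The constant $\gamma_p$ is exponential in $p$, and this reflects a real weakness. High dimensional samples contain *hubs*, points that are neighbors of very many others (Radovanović, Nanopoulos and Ivanović, 2010). In infinite dimension consistency fails (Cérou and Guyader, 2006).

Fraiman, Justel and Svarc (2008) proposed random projections as a way to make $k$–NN robust and suitable for high dimensional data. Their RP$k$NN rule projects a "district", formed by the $[rk]$ nearest neighbors, on random lines. They proved universal consistency in $\mathbb R^p$, with the constant $r\gamma_p$, and supported the gains in robustness and in high dimension by experiments. It is natural to ask whether random projections can really remove the dimension from the theory of $k$–NN.

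In this paper we prove that they can, provided that the directions receive random weights of very different sizes. We construct a random Hilbertian norm with the following property. In *every* finite data set, and for every $k$, any prescribed fraction $\delta$ of the points casts on average at most a fraction $C\delta^c$ of the votes. The constants are absolute. Weak universal consistency in separable Banach spaces follows, and so does robustness against contamination chosen without knowledge of the norm.

Section 2 reviews earlier work and defines the rule. Section 3 gives two examples that show why randomness is needed. Section 4 states the main results and derives consistency and robustness from the geometric inequality, which is proved in Section 5.

## 2 Classification rules

Let $E$ be a real separable Banach space. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $E\times\{1,\dots,m\}$. Write $\mu$ for the law of $X$, $\pi_l(x)=P(Y=l\mid X=x)$, and $L^*$ for the Bayes error. For a possibly randomized rule, $L_n$ is the error probability given the sample and the randomization. The rule is *weakly universally consistent* if $E(L_n)\to L^*$ for every law of $(X,Y)$. A rule that maximizes estimates $\bar\pi_l$ satisfies the usual plug-in bound (see Devroye, Györfi and Lugosi, 1996)
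$$E(L_n)-L^*\le\sum_{l=1}^mE|\bar\pi_l(X)-\pi_l(X)|.\tag{2.1}$$

### 2.1 $k$–NN rules

The case of a fixed metric is well understood. In a complete separable metric space, $k$–NN is universally consistent exactly when the space is $\sigma$-finite dimensional in the sense of Nagata, or equivalently when Lebesgue's differentiation theorem holds for every measure. See Pestov (2026), who completed the work of Preiss and others. Györfi, Pestov, Walk and Weiss (2026) give conditions for consistency under a particular $\mu$. Differentiation in infinite dimension and its dependence on the norm are also the subject of the preprints arXiv:2612.15441 and arXiv:2612.20851.

There are several known ways around the obstruction. Biau, Bunea and Wegkamp (2005) truncate a Hilbert space expansion at a dimension selected by validation. Pestov (2013) applies a Borel injection into a low dimensional space, which is in general discontinuous. Hanneke, Kontorovich, Sabato and Weiss (2021) and Györfi and Weiss (2021) replace neighborhoods by Voronoi partitions, and obtain universal consistency in all separable metric spaces.

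Closer to our rule, Hatko (2015) proved consistency of $k$–NN for random norms from a bounded family in fixed finite dimension, and Cannings and Samworth (2017) studied ensembles of finite dimensional projections. The principle that a random direction can achieve in infinite dimension what no fixed direction can appears in Cuesta-Albertos, Fraiman and Ransford (2007). We know of no earlier random norm, chosen independently of the data and their distribution, under which $k$–NN is universally consistent on an infinite dimensional Banach space.

### 2.2 Graded random projections and $k$–NN rules

Take a finite or infinite sequence $e_i^*\in E^*$ that separates points, with $\sum\|e_i^*\|<\infty$. A *random direction* is $f=\sum\gamma_ie_i^*$, where the $\gamma_i$ are independent standard normal variables. In $\mathbb R^p$ it may be a standard Gaussian vector. Given numbers $L_j\ge j$, $j\geq2$, the *graded projection $k$–NN rule* (GP$k$NN) proceeds as follows.

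1. Draw independent random directions $f_1,f_2,\dots$
2. Independently, draw independent $s_j$ uniform on $[L_j,2L_j]$. Put $a_1=1$ and $a_j=e^{-s_j}$ for $j\ge2$.
3. Map the data to $\ell^2$ by $Tx=(a_1f_1(x),a_2f_2(x),\dots)$.
4. Find the $k$ nearest neighbors of $Tx$ among $TX_1,\dots,TX_n$. Ties are broken by independent uniform priorities attached to the observations.
5. Let $\bar\pi_l(x)$ be the share of votes for label $l$, averaged over $N\ge1$ independent copies of $T$. Assign $x$ to a label with the largest share.

One copy, $N=1$, is enough for everything below. Almost surely $T$ is bounded. It is also injective, since the $f_j$ are almost surely dense in the closed span of the $e_i^*$.

## 3 Two small examples

**A planted hub.** Let $X$ be uniform on the unit sphere of $\mathbb R^p$ and let $Y=1$. Add to the sample $[rk]$ copies of the origin with label 2. We have $P(\|X-X_i\|\le1)\le e^{-p/8}$. So with probability at least $1-ne^{-p/8}$ the whole district of $X$ consists of planted points, and both $k$–NN and RP$k$NN err. When $p$ is large, this happens with an arbitrarily small contaminated fraction $[rk]/n$.

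**No fixed map works.** Let $\dim E=\infty$ and let $T:E\to\ell^2$ be any injective bounded linear map. Choose linearly independent unit vectors $e_i$ and put
$$\mathcal K=T\Big\{\sum t_i2^{-i}e_i:|t_i|\le1\Big\}.$$
This set is compact and convex, and each nonempty relatively open subset contains Euclidean balls of every dimension. Such a subset therefore contains the centers of arbitrarily many small closed balls that share a point of $\mathcal K$, none containing the center of another. By Baire's theorem, $\mathcal K$ is not $\sigma$-finite dimensional in the sense of Nagata.

Pestov (2026) proved that on any such complete separable space, for each sequence $k\to\infty$ with $k/n\to0$, there is a distribution under which $k$–NN is inconsistent. Pulling it back to $E$, we see that every single realization of our map is defeated by some distribution.

## 4 Universal consistency and robustness of the GP$k$NN rule

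For points $x_1,\dots,x_n\in E$, possibly repeated, let $\mathcal N_k(i)$ be the set of indices of the $k$ nearest neighbors of $Tx_i$ among the $Tx_j$, $j\ne i$.

**Theorem 1.** (A dimension-free Stone lemma) *There are a sequence $(L_j)$ and absolute constants $C<\infty$ and $0<c\le1$ with the following property. For every $E$ and $(e_i^*)$ as above, all $x_1,\dots,x_n\in E$, all $1\le k<n$ and all $H\subset\{1,\dots,n\}$,*
$$\frac1{nk}\sum_{i=1}^nE\,|\mathcal N_k(i)\cap H|\le C\Big(\frac{|H|}n\Big)^c .$$

From now on the rule uses this sequence $(L_j)$.

**Theorem 2.** (Universal consistency) *If $k\to\infty$ and $k/n\to0$, the GP$k$NN rule satisfies $E(L_n)\to L^*$ for every distribution of $(X,Y)$ and any $N=N(n)\ge1$. The expectation is over the sample and the maps.*

**Theorem 3.** (Robustness) *Suppose that an adversary sees the training sample, but not $(X,Y)$, the maps or the priorities. It changes labels and adds arbitrary labeled points, making at most $\varepsilon n$ alterations, $0<\varepsilon\le1$. Then, for all $k\le n$, the expected absolute change in each $\bar\pi_l(X)$ is at most $C'\varepsilon^{c/2}$, with $C'$ absolute. Hence, if $k\to\infty$ and $k/n\to0$, the contaminated rule satisfies*
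$$\limsup_nE(L_n)\le L^*+mC'\varepsilon^{c/2},$$
*and it remains consistent under $o(n)$ alterations.*

**Proof of Theorem 2.** By (2.1) and the triangle inequality, it suffices to show that $E|\bar\pi_l(X)-\pi_l(X)|\to0$ when $N=1$. Let $X^{(1)},\dots,X^{(k)}$ be the neighbors of $X$. Apply Theorem 1 to $X,X_1,\dots,X_n$. Exchangeability and Jensen's inequality give, for every Borel set $B$,
$$\frac1k\sum_{i\le k}P(X^{(i)}\in B)\le C\mu(B)^c.\tag{4.1}$$

By Lusin's theorem, $\pi_l$ is continuous on a compact set $\mathcal K$ with $\mu(\mathcal K)\ge1-\delta$. Given $T$, the function $\pi_l\circ T^{-1}$ is uniformly continuous on $T\mathcal K$. Also $\|TX^{(k)}-TX\|\to0$ in probability, because $k/n\to0$ and $TX$ lies almost surely in the support of its law. Using (4.1) with $B=E\setminus\mathcal K$, we get
$$\limsup_n\frac1k\sum_{i\le k}E|\pi_l(X^{(i)})-\pi_l(X)|\le\delta+C\delta^c .$$
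Given the features, $T$ and the priorities, $\bar\pi_l(X)$ has mean $k^{-1}\sum_i\pi_l(X^{(i)})$ and variance at most $1/k$. Since $\delta$ is arbitrary, the result follows. ∎

**Proof of Theorem 3.** Again take $N=1$. The change in $\bar\pi_l(X)$ is at most the fraction $U$ of altered points among the $k$ neighbors of $X$ in the contaminated sample.

Pool that sample with $n$ independent copies of $X$. For any one copy, the number of other copies ranked before its $k$th neighbor in the original sample has mean $(n-1)k/(n+1)\le k$, by exchangeability. Let $b$ be a positive integer. With probability at least $1-1/b$, the $k$ neighbors of this copy in the contaminated sample are therefore among its $(b+1)k$ nearest neighbors in the pool.

The pool has between $2n$ and $3n$ points and is independent of $T$. Theorem 1, with the number of neighbors capped at the pool size minus one, gives
$$E(U)\le1/b+3(b+1)C\varepsilon^c.$$
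Take $b=\lceil\varepsilon^{-c/2}\rceil$. The remaining assertions follow from (2.1) and the preceding proof. ∎

## 5 Proof of Theorem 1

Rotating the directions $f_j$ among themselves does not change their law. When the weights are very unequal, a tiny rotation acts on the image as a shear. We add one direction at a time and pass to a limit in which the data, seen from a typical point, are shear invariant. In that limit, the first two moments of counts can be controlled as for a Poisson process.

The model for this argument is the second moment method for random lattices (Rogers, 1955; Athreya and Margulis, 2009). Rooted limits and mass transport are used as in Benjamini and Schramm (2001) and Aldous and Lyons (2007).

We will also need the multiparameter ergodic theorem (Krengel, 1985, Section 6.2). For a measure preserving action of $\mathbb R^d$ on a $\sigma$-finite space, the averages of an integrable function over growing centered balls converge almost everywhere. On a probability space the limit is the conditional expectation given the invariant $\sigma$-field. Likewise, the normalized counts of a stationary point process in the dilates of a box converge almost surely to its conditional intensity (Nguyen and Zessin, 1979).

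Throughout, $B(x,r)$ is an open Euclidean ball and $\omega_j$ is the volume of the unit ball of $\mathbb R^j$. Note that $\omega_{j-1}/\omega_j\le j$.

### 5.1 Reduction to finite dimension

For $\eta\in\{1,1/2,1/3,\dots\}$ put
$$V=10/\eta,\qquad K=160/\eta^2,\qquad q_0=\lceil C_0\log V\rceil,$$
where $C_0$ is a large absolute constant, fixed in Section 5.4. Let $v^+$ be the part of a vector $v$ in the coordinates beyond $q_0$.

Let $A,H\subset\mathbb R^q$ be disjoint and let $g$ be an invertible matrix. A point $x\in A$ is *$\tau$-captured under $g$* if some $h\in H$ satisfies
$$|g(h-x)|\le(1+\tau)|g(y-x)|\quad\text{for all }y\in(A\cup H)\setminus\{x\},$$
$$|(g(h-x))^+|\ge(\tfrac1{10}-\tau)\,|g(h-x)|.$$
Let $T_q=\operatorname{diag}(a_1,\dots,a_q)O$, with $O$ an independent Haar orthogonal matrix. We say that dimension $q$ is *$\eta'$-safe* if there is $\tau>0$ such that, for all disjoint finite $A$ and $H\neq\emptyset$,
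$$E\,\#\{x\in A:\ x\text{ is $\tau$-captured under }T_q\}\le\eta'|A|+K(|H|-1).\tag{5.1}$$
Dimension $q_0$ is $\eta$-safe, because there $v^+=0$.

**Proposition 1.** *For $q>q_0$ there is $\beta(q,\eta)>0$, not depending on $(L_j)$, with the following property. Suppose that $\eta'\ge\eta$, that dimension $q-1$ is $\eta'$-safe, and that $e^{-L_j}\le\beta(q,\eta)$ for $\sqrt{q-1}<j<q$. Then, for each $\varepsilon>0$, dimension $q$ is $(\eta'+\varepsilon)$-safe for all sufficiently large $L_q$.*

**Proof of Theorem 1, given Proposition 1.** Choose $L_j\ge j$ recursively. We require $e^{-L_j}\le\beta(q,\eta)$ whenever $q_0(\eta)<q\le j^2$. We also take $L_j$ large enough for Proposition 1 with $q=j$ and $\varepsilon=2^{-j}\eta$, for every $\eta$ with $q_0(\eta)<j$. These are finitely many conditions. It follows that, for every $\eta$, all dimensions $q\ge q_0$ are $2\eta$-safe.

*One neighbor, distinct points.* Let $A,H\subset E$ be finite and disjoint. Consider the $x\in A$ that have some $h\in H$ as a nearest neighbor in $A\cup H$ under $T$, and put $v=T(h-x)$.

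Almost surely, two differences $w,w'$ of these points have $|Tw|=|Tw'|$ only if $w=\pm w'$, since otherwise $f_1(w)^2-f_1(w')^2$ has no atoms. So if $|v^+|>|v|/10$, then $x$ is $0$-captured in the image of the first $q$ coordinates of $T$, for all large $q$. The law of $(f_1,\dots,f_q)$ is rotation invariant, so (5.1) applies to these images. By Fatou's lemma, the expected number of such $x$ is at most $2\eta|A|+K|H|$.

For a fixed $h$, the vectors $v$ make angles of at least $\pi/3$ with each other. When $|v^+|\le|v|/10$, the first $q_0$ coordinates of the vectors $v/|v|$ are thus $0.8$-separated, so there are at most $4^{q_0}$ of them. In total, the expected count is at most $2\eta|A|+(K+4^{q_0})|H|$.

*Repetitions.* At a location carrying several indices, each has as its neighbor a uniformly chosen other index at that location. The expected number of these neighbors in $H$ equals the number of indices of $H$ there. Apply the preceding bound to the unrepeated points outside $H$ and the locations of $H$. We obtain
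$$\sum_iE|\mathcal N_1(i)\cap H|\le2\eta n+K'|H|,\qquad K'=K+4^{q_0}+1.$$

*General $k$.* As in bagging (Biau and Devroye, 2010), retain each index independently with probability $1/k$. If $j\in\mathcal N_k(i)$, then with probability at least $1/(ek^2)$ the index $i$ is retained and $j$ is its nearest retained neighbor. Hence
$$\frac1{nk}\sum_iE|\mathcal N_k(i)\cap H|\le e\Big(2\eta+K'\frac{|H|}n\Big).$$
Since $K'$ is bounded by a fixed power of $10/\eta$, optimizing over $\eta$ proves the theorem. ∎

### 5.2 Limit configurations

Suppose that the conclusion of Proposition 1 fails. Then there are sequences $L_q\to\infty$, $\tau\to0$ and $(A,H)$ that violate (5.1) with $\eta'+\varepsilon$. In particular $|H|-1\le|A|$.

Put $d=q-1$ and write $y=(y',u)\in\mathbb R^d\times\mathbb R$. We call $u$ the *height* of $y$. The matrix $T_q$ has the law of $\Theta\Delta O$, where
$$\Delta=\operatorname{diag}(1,\dots,1,a_q),\qquad\Theta=DO'\oplus1,\qquad D=\operatorname{diag}(a_1,\dots,a_d),$$
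and $O'$ is an independent Haar matrix of order $d$. Replace $A$ and $H$ by their images under $\Delta O$.

We give each point a *scale*, and then call it a *vertex*. The scale of $x\in A$ is its distance to the rest of $A\cup H$. Order $H$ so that each point is as far as possible from its predecessors (Gonzalez, 1985), and let its scale be that distance. The first point has scale $\infty$. For every $s>0$:

**(Net)** The vertices of either kind with scale at least $s$ are $s$-separated. Those from $H$ are $s$-dense in $H$.

To *root* the configuration at a vertex of finite scale, translate and dilate it so that this vertex is at $0$ with scale $1$. Let $P$ be the law obtained by rooting at a uniform point of $A$. Let $P'$ be the measure obtained by rooting at each vertex of $H$ of finite scale, with weight $1/|A|$. Its mass is $(|H|-1)/|A|$.

Configurations are pairs of closed subsets of $\mathbb R^q\times(0,\infty]$, and these form a compact metrizable space in the Fell topology. Pass to subsequential limits, still called $P$ and $P'$. Denote the two limiting vertex sets by $A$ and $W$, and the closure of $W$ in $\mathbb R^q$ by $G$.

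By (Net), $G$ is the limit of $H$, and (Net) persists with density in $G$. At most one vertex $h_\infty\in W$ has infinite scale. Every point of $A$ is isolated in $A\cup G$. The limit has three further properties.

**Mass transport.** Let $F\ge0$ be a Borel function of the configuration and two of its vertices, invariant under translations and dilations. Then
$$E\sum_{y\in A}F(0,y)=E\sum_{y\in A}F(y,0),\qquad E\sum_{h\in W\setminus\{h_\infty\}}F(0,h)=\int\sum_{x\in A}F(x,0)\,dP'.$$
Before the limit, these identities interchange two finite sums. If $F$ is continuous, and supported where the relative position and scale of the two vertices lie in a compact set, the sums are bounded and continuous by (Net). Such functions determine the measures involved, which gives the general case. In particular, an almost sure property of the root holds at every point of $A$.

**Invariance.** Under $P$, the law of the pair of sets $(A,G)$, up to dilation, is invariant under the maps
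$$S_t(y',u)=(y'+tu,u),\quad t\in\mathbb R^d,\qquad\text{and}\qquad(y',u)\mapsto(y',e^su),\quad s\in\mathbb R.$$
Indeed, multiplying $O$ on the left by the rotation $\exp(a_q(te_q^\top-e_qt^\top))$ transforms the configuration by $\exp(te_q^\top-a_q^2e_qt^\top)$, which tends to $S_t$. Shifting $s_q$ by $s$ changes its law by at most $|s|/L_q$ in total variation. These maps change the scales of points of $A$ by bounded factors, so the same points survive in the limit.

**Capture.** Say that the root is *captured* if it is $0$-captured under an independent $\Theta$, with $G$ in place of $H$. Before the limit, a capturing point is at distance between $1$ and a constant from the root, because $\Theta$ ranges over a fixed compact set of invertible matrices. The defining inequalities pass to the limit. Hence, writing $|P'|$ for the mass of $P'$,
$$P(\text{captured})\ge\eta'+\varepsilon+K|P'|.$$

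We divide configurations into three classes. A configuration is *trivial* if $|A|=1$. If $|A|\ge2$, it is *flat* when all of $A\cup G$ has the same height, and *spread* otherwise. The classes depend neither on the root nor on the maps above. We reach a contradiction by proving, for each class $\mathcal E$,
$$P(\text{captured},\mathcal E)\le\eta'P(\mathcal E)+KP'(\mathcal E).\tag{5.2}$$

*The trivial class.* Let the point of $A$ send mass 1 to each vertex of $W$ of finite scale. This shows that the configurations with such a vertex have probability at most $P'(\mathcal E)$. In the others, $|G|\le1$. If $G=\{(h',u)\}$, then almost surely $u=0$, since $h'/u$ cannot have a translation invariant law. Safety of dimension $d$ then bounds the conditional probability of capture by $\eta'$. This proves (5.2).

In the other two classes we redefine the scale of $x\in A$ to be $\sigma(x)=\operatorname{dist}(x,A\setminus\{x\})$.

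We also use an independent *random grid*. Fix an integer $M\ge2$ and take $\upsilon$ uniform on $[0,M)$. The grid consists of nested partitions into cubes of sides $2^{\upsilon+i}$, $i\in\mathbb Z$, positioned uniformly and independently along the $q$ axes. The sides $2^{\upsilon+iM}$ are called *marked*. The law of the grid is invariant under translations and dilations, so transports may depend on it.

For a vertex of finite scale, take the smallest marked side not less than its scale, and the cube of that side containing it. Vertices with the same cube form a *piece* $\Pi$, with parts $A_\Pi$ and $W_\Pi$. Pieces are finite by separation.

*The flat class.* Let $\tau$ witness the safety of dimension $d$. Apply (5.1) to $A_\Pi$ and $W_\Pi$, adding $h_\infty$ to the latter if it exists. The expected number, over $\Theta$, of points $\tau$-captured within the piece is at most $\eta'|A_\Pi|+K|W_\Pi|$. By mass transport, the probability that $\mathcal E$ holds and the root is $\tau$-captured within its piece is at most
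$$\eta'P(\mathcal E)+K\,E\big(|W_\Pi|/|A_\Pi|;\mathcal E\big)\le\eta'P(\mathcal E)+KP'(\mathcal E).$$
If $h\in G$ captures the root, then any $w\in W$ close enough to $h$ $\tau$-captures it. Such a $w$ is either $h_\infty$, or lies in the piece of the root with probability tending to 1 as $M\to\infty$. This proves (5.2).

### 5.3 Densities of spread configurations

Restrict $P$ and $P'$ to the spread class $\mathcal E$ and divide both by $P(\mathcal E)$, which we may assume positive. Let $\delta$ be the new mass of $P'$.

Condition on $D$, apply $\Theta$ to the configuration, and recompute $\sigma$. Mass transport and invariance persist, and (Net) holds for $W$ up to constants depending on $D$. The law is now also invariant under
$$DO''D^{-1}\oplus1,\qquad O''\text{ orthogonal}.\tag{5.3}$$
Any law obtained in this way will be called a *spread law*.

**Lemma 1.** *Almost surely the root is the only point of $A\cup G$ of height 0.*

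**Proof.** Let $F$ be the closure of $(A\cup G)\setminus\{0\}$, and let $r_0>0$ be the distance from $0$ to $F\cap\{u=0\}$. Work on the invariant event $r_0<\infty$. Put $r(s)=\inf_{y\in F}|(y',e^su)|$. The ratio $r(s)/r_0$ has a law that does not depend on $s$, and it increases to 1 as $s\to\infty$. It is therefore identically 1. Letting $s\to-\infty$ gives $|y'|\ge r_0$ on $F$.

The same holds after every rational shear, and shears do not change $r_0$. This forces $F\subset\{u=0\}$, which is excluded. ∎

In the next lemma the unit of length is $\sigma(0)=1$. For $Z\in\{A,W\}$ and $b\ge1$, let $N_Z(\ell)$ count the vertices of $Z$ in $[-\ell,\ell]^d\times[-b,b]$ with scale in $[2^{-3M},2^{3M}]$. Let $n_Z(\ell)$ count those in the same box with scale at least $\ell^{-2}$. Put $w_A=1$, $w_W=\delta$ and $C_q=18\cdot64^q/\omega_q$.

**Lemma 2.** *For every $\lambda>0$,*
$$\frac1M\int_0^MP\big(N_Z(2^v)\ge\lambda2^{vd}\big)\,dv\le\frac{C_qbw_Z}\lambda,\qquad P\Big(\liminf_{\ell\to\infty}\frac{n_Z(\ell)}{\ell^d}>\lambda\Big)\le\frac{C_qbw_Z}\lambda .$$

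**Proof.** For $x\in A$, let $\ell$ be the smallest marked side that is at least $4\sigma(x)$, and let $h$ be the smallest side that is at least $4b\sigma(x)$. Then $\ell=4\sigma(x)2^v$ with $v$ uniform on $[0,M)$. The *cell* of $x$ is the product of the horizontal grid cube of side $\ell$ and the vertical grid interval of length $h$ that contain $x$.

Call $x$ *crowded* if its cell contains at least $\lambda2^{vd}$ vertices of $Z$ with scale in $[2^{-5M}\ell,2^{3M}\ell]$. Given $v$, the cell of the root contains $[-2^v,2^v]^d\times[-b,b]$ with probability at least $2^{-q}$. So the first quantity in the lemma is at most $2^qP(0\text{ is crowded})$.

Let each crowded point spread mass 1 evenly over the vertices just counted. A given vertex receives mass for at most 9 values of $\ell$. Fix one. The senders with a given $h$ lie in one cell and are $h/(8b)$-separated. Comparing volumes, there are at most $32^qb(b\ell/h)^d/\omega_q$ of them.

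Let $h_0$ be the least value of $h$ among the senders. Their cells are nested, so each sender divides its mass among at least $\lambda(b\ell/h_0)^d$ vertices. Summing over $h=2^ih_0$ and over $\ell$, the vertex receives at most $18\cdot32^qb/(\omega_q\lambda)$. Mass transport gives the first inequality.

For large $M$ and $0\le v\le M$, separation gives $N_Z(2^v)\ge n_Z(2^v)-1$. The second inequality follows by letting $M\to\infty$. ∎

**Lemma 3.** *A unit of length can be chosen, as a function of $A$, so that the law of $(A,G)$ is exactly invariant under the shears $S_t$.*

**Proof.** Start with $\sigma(0)=1$ and put $\sigma_t=\operatorname{dist}(0,S_tA\setminus\{0\})$. We first show that $\log\sigma_t$ is tight on average. Fix $\varepsilon_1>0$. By Lemma 1 and invariance, there is $\theta\in(0,1)$ such that for each $t$, with probability at least $1-\varepsilon_1$, some $y\in A$ satisfies
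$$|y'+tu|\le2\sigma_t,\qquad\theta\sigma_t\le|u|\le2\sigma_t,$$
and $S_ty$ has scale at least $\theta\sigma_t$ in $S_tA$.

Let $M$ be large, let $L=2^v$ with $v$ uniform on $[M/2,M]$, and let $t$ be uniform in $B(0,L)$. Since $\|S_t^{\pm1}\|\le2L$, such a point has $\sigma(y)\ge\theta/(4L^2)\ge2^{-3M}$. It also satisfies $|t+y'/u|\le2/\theta$, and hence $|y'|\le2L|u|$.

Suppose that $\sigma_t\le2^{-i_0}$, where $i_0\ge3$. Then $2^{-i}<|u|\le2^{1-i}$ for some $i\ge i_0$. The point $y$ is counted in $N_A(\ell_i)$, with $b=1$ and $\ell_i=8L2^{-i}$, and $\ell_i\ge1$ because $|y|\ge1$. A given $y$ serves at most a fraction $(2/(\theta L))^d$ of the values of $t$. Lemma 2 with $\lambda=2^{i/2}$ therefore gives
$$P(\sigma_t\le2^{-i_0})\le\varepsilon_1+\sum_{i\ge i_0}\Big(2C_q2^{-i/2}+(16/\theta)^d2^{i/2-id}\Big).$$
By invariance, $1/\sigma_t$ has the law of $\sigma_{-t}$. So $\log\sigma_t$ is tight as $M\to\infty$.

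Now dilate $A$ by an independent factor distributed according to the infinite measure $dr/r$. The resulting $\sigma$-finite measure is shear invariant. Apply the ergodic theorem to compactly supported continuous functions of $\log\sigma_0$. It shows that, almost surely, the empirical law of $\log\sigma_t$ over $t\in B(0,L)$ converges vaguely as $L\to\infty$.

By tightness, the limit is almost surely a probability measure. It is unchanged when $A$ is sheared, and is translated by $\log r$ when $A$ is dilated by $r$. Take the exponential of its lower median as the unit. ∎

We use this unit, and write $\mathcal I$ for the shear invariant $\sigma$-field and $\mathrm{Leb}$ for Lebesgue measure on $\mathbb R^d$.

**Lemma 4.** *There are $\mathcal I$-measurable, locally finite measures $\xi\ne0$ and $\zeta$ on $\mathbb R$ with the following properties.*

*(i) Given $\mathcal I$, the intensity measures of $A\setminus\{0\}$ and $G$ are $\mathrm{Leb}\otimes\xi$ and $\mathrm{Leb}\otimes\zeta$.*

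*(ii) As $\ell\to\infty$, the measure with mass $\ell^{-d}$ at each $(y'/\ell,u)$, $y\in A$, converges vaguely in probability to $\mathrm{Leb}\otimes\xi$. The same holds for $G$ and $\zeta$. Both limits are unchanged if only vertices of scale at least $\ell^{-3/2}$ are counted.*

*(iii) With $\sigma=\sigma(0)$ and $b\geq 1$, we have $P\big((2\sigma)^d\,\xi((-b\sigma,b\sigma))>\lambda\big)\le C_qb/\lambda$.*

*(iv) Moving the root to another point of $A$, without rescaling, only translates $\xi$. The maps (5.3) do not change $\xi$.*

**Proof.** Let $B$ be a compact box disjoint from $\{u=0\}$. For each of the sets $A$ and $G$, let $F_j$ be the largest size of a $1/j$-separated subset lying in $B$. For $A$, use only points of scale at least $1/j$. Each $F_j$ is bounded, and $F_j$ increases to the number of points in $B$.

If $|t|\le L$, such a subset of the configuration sheared by $S_t$ gives as many distinct vertices of the unsheared one, using (Net) in the case of $G$. These vertices have scale at least a constant times $1/(jL)$, and $S_t$ maps them into a fixed compact neighborhood of $B$ disjoint from $\{u=0\}$. They lie in a box $[-C_BL,C_BL]^d\times[-C_B,C_B]$, and each serves a set of $t$ of measure at most $C_B$. The ergodic theorem and the second part of Lemma 2 now give $\sup_jE(F_j\mid\mathcal I)<\infty$ almost surely.

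In the coordinates $(y'/u,u)$, shears are translations of the first component. So $A\setminus\{0\}$ and $G$ become stationary marked point processes, whose conditional intensities are locally finite off $u=0$. This gives (i), with $\xi(\{0\})=\zeta(\{0\})=0$ by Lemma 1. The ergodic theorem gives the convergence in (ii), almost surely, off $u=0$. Also $\xi\neq0$, since $|A|\ge2$.

Consider the points $y$ that lie at distance at least $1/j$ from the rest of their set after the shear $S_{-y'/u}$. They form stationary subprocesses that increase to the whole process. When $(y'/\ell,u)$ stays in a compact set off $u=0$, such points are isolated at distance at least a constant times $1/(j\ell)$. Hence they are vertices with scale at least of that order. This proves the last assertion of (ii) off $u=0$.

Lemma 2 now gives (iii), and shows that $\xi$ and $\zeta$ are finite near $0$. By (i) and Markov's inequality, (ii) extends across $u=0$.

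By Lemma 1 and mass transport, distinct points of $A$ have distinct heights. Thus $\xi$ has no atoms, since an atom would put infinitely many points at one height. The almost sure limits computed from two different roots agree away from their two heights, and therefore everywhere. Finally, the maps (5.3) preserve heights and horizontal volume. This proves (iv). ∎

**Lemma 5.** *For every $\kappa>0$,*
$$P\big(\zeta([-a,a])>\kappa\,\xi([-a,a])\text{ for some }a>0\big)\le8\delta/\kappa.$$

**Proof.** For a piece $\Pi$ whose cube has side $\ell$, let $W_\Pi^*$ be the set of vertices of $W$ in that cube with scale in $(2^{-4M}\ell,\ell]$. Call $x\in A_\Pi$ *exposed* if some interval containing its height contains the heights of more than $\kappa$ times as many points of $W_\Pi^*$ as of $A_\Pi$.

A finite family of intervals has a subfamily with the same union and overlap at most two. So the piece has at most $2|W^*_\Pi|/\kappa$ exposed points. Let each spread mass 1 evenly over $W_\Pi^*$. A vertex belongs to at most four sets $W^*_\Pi$, so the root is exposed with probability at most $8\delta/\kappa$.

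On the event in the lemma, we may choose $a$ so that $\pm a$ are not atoms of $\zeta$. As $M\to\infty$, the side of the root's cube tends to infinity in probability and becomes independent of the configuration in total variation. The cube holds boundedly many vertices of scale above $\ell$. By Lemma 4(ii), the root is then exposed with probability tending to 1. ∎

The function
$$\Phi(r)=(\mathrm{Leb}\otimes\xi)(B(0,r))=\omega_d\int(r^2-u^2)_+^{d/2}\,\xi(du)$$
is continuous and unbounded, and $\Phi(ar)\le a^d\Phi(r)$ for $a\le1$. Hence there is a unique $R$ with $\Phi(R)=V$, and it is $\mathcal I$-measurable. A packing argument would show that $B(0,R)$ is usually occupied only for $V$ exponential in $d$. The next lemma removes that loss.

**Lemma 6.** *For $q>q_0$ there is $\beta(q,\eta)>0$ such that every spread law with $a_j\le\beta(q,\eta)$ for $\sqrt d<j\le d$ satisfies*
$$P\big(A\cap B(0,R)=\{0\}\big)\le5/V .$$

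**End of the proof of Proposition 1.** Take $\kappa=\eta^2/20$. Outside the event in Lemma 5, $(\mathrm{Leb}\otimes\zeta)(B(0,R))\le\kappa V$, because $(R^2-u^2)_+^{d/2}$ is a mixture of indicators of symmetric intervals. If the root is captured, then $B(0,R)$ either contains no other point of $A$ or contains a point of $G$. By Lemmas 4(i), 5 and 6,
$$P(\text{captured})\le5/V+\kappa V+8\delta/\kappa=\eta+K\delta .$$
This is (5.2) for the spread class. ∎

### 5.4 Proof of Lemma 6

We take $C_0$ so large that $d\ge q_0$ implies $2^d>V(V+1)+8$, as well as the numerical inequalities stated below for large $d$.

Suppose that the lemma fails for some $q$. Then there is a sequence of spread laws with $\max_{\sqrt d<j\le d}a_j\to0$, under which the ball contains no other point with probability above $5/V$. Normalize by $R=1$. Put
$$p=d-\lfloor\sqrt d\rfloor,\qquad\hat y=(y_j)_{\sqrt d<j\le q}\in\mathbb R^{p+1}.$$

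*Step 1: a second limit.* By Lemma 4(i), $P(\sigma(0)<a)\le a^dV$ for $a\le1$. With Lemma 4(iii), this gives for $b\ge1$
$$P\big((2a)^d\xi((-b,b))>\lambda\big)\le a^dV+C_qb/(a\lambda).\tag{5.4}$$
So $\xi$ is tight in the vague topology, and by Lemma 4(i) so is the counting measure of $A$. Pass to a limit $(A,\xi)$. It satisfies $\Phi(1)=V$ and $P(A\cap B(0,1)=\{0\})\ge5/V$. By Fatou's lemma,
$$\text{given }\xi,\text{ the intensity of the points other than the root is at most }\mathrm{Leb}\otimes\xi.\tag{5.5}$$

Let $R(x)$ be the radius of the ball about $x$ of $(\mathrm{Leb}\otimes\xi)$-measure $V$. It is continuous in $(x,\xi)$, so changing the root is continuous. Mass transport therefore holds in the limit: test it on continuous functions that vanish unless the relative position and radius of the two points, and the number of points near them, lie in compact sets. Together with (5.5), it shows that points are not repeated and that $y\mapsto\hat y$ is injective on $A$.

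Since $a_1=1$, the maps (5.3) include $\exp(t(e_1e_j^\top-a_j^2e_je_1^\top))$ for $\sqrt d<j\le d$. Taking limits, and using also the shears $S_t$, we see that the law of $(A,\xi)$ is invariant under
$$y\mapsto y+\langle t,\hat y\rangle e_1,\qquad t\in\mathbb R^{p+1},\tag{5.6}$$
with $\xi$ left fixed.

Call a point $x\in A$ of height $u$ *good* if
$$\omega_dR(x)^d\,\xi\big((u-16R(x),u+16R(x))\big)\le d^{d/8}.$$
For the root this is a closed condition on $\xi$. By (5.4) with $a=1/2$ and $b=16$, for large $d$,
$$P(0\text{ is not good})\le2^{-d}(V+1).\tag{5.7}$$

*Step 2: long boxes contain the expected number of points.* Return for a moment to the spread laws. Fix $\alpha\in(0,\infty)^q$, $\Lambda\ge1$ and $j\geq2$. For $s>0$, tile $\mathbb R^q$ by a uniformly translated lattice of boxes with sides $s(\Lambda\alpha_1,\alpha_2,\dots,\alpha_q)$. For the box containing $0$, let $I$ be its interval of heights, $\nu$ its number of points of $A$, and $\bar\nu$ its $(\mathrm{Leb}\otimes\xi)$-measure. Let $\chi$ be the indicator of $1/j<s^d\xi(I)<j$. We claim that
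$$\int_0^\infty E\Big[\chi\Big(\frac\nu{\bar\nu}+\frac{\bar\nu}\nu-2\Big)\Big]\frac{ds}s\le\frac{C(\alpha,j)}\Lambda.\tag{5.8}$$

The interval $I$ has the law of $sI_1$ with $0\in I_1$, and $\xi(sI_1)$ is nondecreasing in $s$. Hence $\int E(\chi)\,ds/s\le2\log j$. By Lemma 4(i), $E(\chi\nu/\bar\nu)=E(\chi(1+1/\bar\nu))$, and $\bar\nu\ge\Lambda\alpha_1\cdots\alpha_d/j$ when $\chi=1$. It remains to show that
$$\int E(\chi\bar\nu/\nu)\,ds/s\le\int E(\chi)\,ds/s.$$

Group the boxes horizontally into randomly positioned blocks of $i^d$ boxes. Let $\chi_i$ be $\chi$ times the indicator that the root's block contains at least $(1-\varepsilon_1)i^d\bar\nu$ points. By Lemma 4(iv), $\chi_i$ and $\bar\nu$ are the same for all points of a block. The sum of $\bar\nu/\nu$ over those points is at most $i^d\bar\nu$. Averaging within blocks by mass transport gives
$$\int E(\chi_i\bar\nu/\nu)\,ds/s\le(1-\varepsilon_1)^{-1}\int E(\chi)\,ds/s .$$
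By Lemma 4(ii), $\chi_i\to\chi$ in probability. Letting $i\to\infty$ and $\varepsilon_1\to0$ proves (5.8).

The integrand in (5.8) is nonnegative, and the boundary of a randomly translated box almost surely carries no mass. So (5.8) passes to the second limit by Fatou's lemma. We work in that limit from now on.

As $\Lambda\to\infty$, it follows that $(\nu-\bar\nu)/\Lambda\to0$ locally in measure, jointly in the configuration and the parameters of the box. When $\xi(I)=0$, this comes from (5.5) instead. Along a subsequence the convergence holds, almost surely, for almost every box containing the origin. By inclusion and exclusion it holds for almost every box. Along this subsequence, therefore,
$$\Lambda^{-1}\sum_{y\in A}\delta_{(y_1/\Lambda,\,y_2,\dots,y_q)}\longrightarrow\mathrm{Leb}\otimes\xi\quad\text{vaguely, almost surely.}\tag{5.9}$$

*Step 3: two moments.* Put $\rho=d^{-1/4}$ and
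$$\Gamma=\{y:\ |y|<1,\ |\hat y|>1-\rho,\ y_d>0\},\qquad w=(\mathrm{Leb}\otimes\xi)(\Gamma).$$
On each horizontal slice of the unit ball, the mean of $1-|\hat y|^2$ is at most $1-p/(d+2)\le(\sqrt d+2)/d$. Markov's inequality and symmetry give $w\ge V/4$ for large $d$.

Let $N_1=|A\cap\Gamma|$. Let $N_2$ be the number of ordered pairs $y,z\in A\cap\Gamma$ with $\hat y,\hat z$ linearly independent. Let $\mathcal J$ be the invariant $\sigma$-field of the action (5.6). We claim that
$$E(N_1\mid\mathcal J)=w,\qquad E(N_2\mid\mathcal J)\le w^2.\tag{5.10}$$

Take $t=\Lambda t_0$ in (5.6), with $t_0$ uniform in the unit ball. Let $\psi(y)$ be the length of the section of $\Gamma$ by the line $y+\mathbb Re_1$. The probability that $y$ is moved into $\Gamma$ is
$$\Lambda^{-1}\big(\psi(y)\varphi_{\hat y}(-y_1/\Lambda)+o(1)\big),$$
where $\varphi_{\hat y}$ is the density of $\langle t_0,\hat y\rangle$. The error is uniform, and the probability vanishes unless $(y_1/\Lambda,y_2,\dots,y_q)$ lies in a fixed compact set. The discontinuities of $\psi$ form a null set. By (5.9), the average of $N_1$ over $t$ tends to $w$.

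For pairs, insert a continuous cutoff with values in $[0,1]$, compactly supported in the set of linearly independent $(\hat y,\hat z)$. On its support, $(\langle t_0,\hat y\rangle,\langle t_0,\hat z\rangle)$ has a jointly continuous density $\varphi_{\hat y,\hat z}$. Both points are moved into $\Gamma$ with probability
$$\Lambda^{-2}\big(\psi(y)\psi(z)\varphi_{\hat y,\hat z}(-y_1/\Lambda,-z_1/\Lambda)+o(1)\big).$$
By (5.9), the average of the weighted pair count has a limit not exceeding $w^2$. The ergodic theorem, followed by monotone convergence in the cutoff, proves (5.10).

Say that $y\in A\cap\Gamma$ has a *partner* if $\hat y$ is proportional to $\hat z$ for another $z\in A\cap\Gamma$. Let $N''$ count the points with a partner, and put $N'=N_1-N''$. Then $N'(N'-1)\le N_2$, so (5.10) gives
$$P(N_1=0\mid\mathcal J)\le\frac{E((N'-w)^2\mid\mathcal J)}{w^2}\le\frac{1+2E(N''\mid\mathcal J)}w.\tag{5.11}$$

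*Step 4: partners are rare.* Take a random grid. For $x\in A$, let $Q_x$ be the cube containing $x$ with side in $[4R(x),8R(x))$. It contains $B(x,R(x))$ with probability at least $2^{-q}$.

For a cube $Q$ of side $\ell$, let $I_Q$ be its interval of heights, tripled about its center. Call $Q$ *admissible* if
$$1\le\omega_d\ell^d\xi(I_Q)\le8^dd^{d/8}.$$
If $x$ is good, then $Q_x$ is admissible. The middle quantity grows by a factor of at least $2^d$ from a cube to its parent. So, for large $d$, at most $d$ admissible cubes contain the root.

Call a pair of distinct points $y,z\in A\cap Q$ *short* if $|\hat y-\hat z|\le\rho\ell$. Consider the pairs $(x,y)$ such that $x$ is good, $B(x,R(x))\subset Q_x=Q$, and $y$ has a partner $z$ when $x$ is the root. By the definition of $\Gamma$, the vectors $\hat y-\hat x$ and $\hat z-\hat x$ point in the same direction, and their lengths differ by less than $\rho R(x)$. So the line through $\hat x$ and $\hat y$ carries a short pair.

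Suppose that $i$ points of $A\cap Q$ project onto this line. It accounts for at most $i^2$ pairs $(x,y)$. Cut its intersection with the projected cube into $q$ segments, each of length at most $\ell/\sqrt q\le\rho\ell$. By the Cauchy–Schwarz inequality, the line carries at least
$$\max(1,i^2/q-i)\ge i^2/(4q^2)$$
ordered short pairs. A short pair determines its line. The number of pairs $(x,y)$ is therefore at most $4q^2$ times the number of ordered short pairs in $Q$. Mass transport within cubes gives
$$2^{-q}E(N'';0\text{ is good})\le4q^2\,E\sum_{Q\ni0\text{ admissible}}\#\{z:(0,z)\text{ is short in }Q\}.$$

By (5.5), given $\xi$ and the grid, each term has mean at most
$$\ell^{d-p}\omega_p(\rho\ell)^p\,\xi(I_Q)\le8^dd^{d/8}\rho^p\,\omega_p/\omega_d\le8^dd^{\,d/8+\sqrt d-p/4}.$$
The exponent of $d$ is $-d/8+O(\sqrt d)$. Consequently $E(N'';0\text{ is good})\le2^{-d}$ for large $d$.

Goodness of the root is $\mathcal J$-measurable. Combining the last bound with (5.7) and (5.11), we obtain
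$$P\big(A\cap B(0,1)=\{0\}\big)\le\frac4V+\frac{8\cdot2^{-d}}V+2^{-d}(V+1)<\frac5V .$$
This contradicts Step 1, and completes the proofs of Lemma 6 and Theorem 1. ∎

## 6 Conclusions

Graded random projections give the ordinary $k$–NN rule an averaged Stone inequality with absolute constants. As a result, the rule is weakly universally consistent in every separable Banach space under the classical conditions on $k$. Its sensitivity to contamination chosen without knowledge of the map is bounded independently of the dimension. The map is linear and continuous, and is drawn once, without reference to $n$, $k$ or the data.

Three limitations remain. The sequence $(L_j)$ comes from compactness, and we have no explicit bound on its growth. The exponent $c$ given by the proof is very small. Convergence holds in probability jointly over the sample and the map, and we have not shown that a given distribution is learned for almost every map. It would be of interest to know whether explicit weights, such as $a_j=2^{-j}$, already suffice.
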